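# The Wrong Shape of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who may be biased decides on a risky project using a verifiable and an unverifiable signal, independent given the state. A court may punish failure. Kuvalekar, Ramos and Schneider show, with binary signals, that better verifiable information can lower welfare. I show that this depends on the shape of the unverifiable signal. Let the law condition on the verifiable evidence. If the private log-likelihood ratio has a log-concave density and the designer can commit to fines, then no additional independent signal, verifiable or not, lowers welfare. Under a tail condition, verifiable information also remains harmless before a sufficiently strict strategic court. Among regular exponential families, log-concavity is necessary as well as sufficient for this protection to hold at all parameter values. For binary private signals and any court, I give a necessary and sufficient condition for harm. The worst-case fraction of welfare lost with such signals is exactly the share of unbiased agents.

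## 1 Introduction

A surgeon who recommends an operation relies on a scan and on her own judgment. If the operation goes wrong, a court sees only the scan. Liability discourages surgeons who operate too readily. It also discourages a conscientious surgeon from overruling a bad scan when she has good reason to. Should a hospital therefore hesitate before buying a better scanner?

Kuvalekar, Ramos and Schneider (2023, henceforth KRS) show that it may have reason to. With symmetric binary signals, welfare can fall when the verifiable signal becomes more precise, even though the law adjusts optimally. Greater precision of the unverifiable signal helps. Their negative result is local, and its extension to richer signals is an example in which the private signal is still binary. Three questions remain. For which private signals can better evidence do harm? How large can the harm be? And is it verifiability that makes information harmful?

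I study these questions in the KRS game with general, conditionally independent signals. As in KRS's treatment of general signals, the law may depend on the verifiable evidence.

The main result identifies log-concavity as the dividing line. Suppose the private log-likelihood ratio has a log-concave density and fines can be committed to. Then every additional independent signal weakly raises welfare, whether or not it is verifiable, and even if the law is left unchanged (Proposition 1). If the lower tail is thin, verifiable information also stays harmless before a strategic court that is strict enough. Conversely, take any regular exponential family that is not log-concave. For some parameters, an arbitrarily weak binary signal lowers welfare, again whether or not it is verifiable (Proposition 3).

For binary private signals, I replace the local result of KRS by a necessary and sufficient condition that covers every court (Proposition 4). With such signals, or with any signal under commitment, better evidence destroys at most a fraction of welfare equal to the share of unbiased agents. This bound is sharp (Proposition 5).

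With Gaussian signals and commitment, the KRS ranking is reversed. Both kinds of precision help, and verifiable precision helps at least as much (Corollary 1). Some restriction on the court is indispensable. Before a lenient court, either kind of information can turn positive welfare into negative welfare, even when the private signal is Gaussian (Proposition 6).

### 1.1 Related Literature

**Deterrence and chilling.** The model, the two critical punishment levels and the idea that harm occurs where they cross are due to KRS. I use the numbering of their arXiv version. Kaplow (2011) studies the balance between deterrence and chilling more broadly.

KRS also show that an unverifiable signal helps if it is more spread out around the efficient cutoff. For atomless posteriors, that order requires the two signals to give the same probability that acting is efficient after almost every verifiable realization. It therefore does not rank precisions in the Gaussian model, which Proposition 1 does.

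**Harmful information.** Prat (2005) shows that transparency about actions can hurt a principal. Xu (2024) shows that a more informative public signal can hurt a principal who may delegate to a biased agent. Her model has binary signals, a known bias and no fines. Si and Zhou (2026) find harmful precision in noisy signaling. In the present model the bias is unknown and the fine is optimized.

**Convexity and log-concavity.** The link between the value of information and convexity is classical (Blackwell, 1953; Kamenica and Gentzkow, 2011). The work here lies in deciding when the optimized value is convex. Smith, Sørensen and Tian (2021) use log-concavity of the log-likelihood ratio density in social learning, and I borrow that condition from them.

## 2 Model

**Project and information.** The project is good ($\theta=1$) with probability $\beta\in(0,1)$ and bad ($\theta=-1$) otherwise. The agent sees a verifiable signal $X$ and an unverifiable signal $Y$. Distinct signals are independent given $\theta$. No signal is conclusive: its two conditional laws are mutually absolutely continuous. The uninformative signal is denoted $\varnothing$.

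Let $\ell$ be the likelihood ratio of $Y$, good state over bad. Probabilities and expectations involving $\ell$ are taken in the bad state, so $\mathbb E\ell=1$. The symbol $\mathbb E_1$ denotes expectation in the good state. Let
$$z(x)=\frac{\Pr(\theta=-1\mid x)}{\Pr(\theta=1\mid x)}$$
be the public odds against the project. The agent's odds in its favor are $\ell/z$.

**Agent.** The agent chooses $a\in\{0,1\}$. With probability $\gamma\in(0,1)$ he is unbiased and receives $a\theta$. Otherwise he is biased and receives $a$. His type is private and independent of everything else. Any fine is subtracted from his payoff.

**Court.** If the agent acts and the project fails, the court sees $x$ and chooses a fine up to a cap. It wants to punish if its belief that the agent is unbiased is below $\bar\gamma\in(0,1)$, and to acquit if that belief is above $\bar\gamma$.

**Designer and welfare.** The designer moves first and sets the cap $\bar F(x)$. Welfare $W(X,Y)$ is the supremum of the ex ante expectation of $a\theta$ over caps and perfect Bayesian equilibria.

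I say that *verifiable information can hurt* if $W(X',Y)<W(X,Y)$ for some prior and some $X'$ Blackwell more informative than $X$. Otherwise it *never hurts*.

**On the cap.** KRS use evidence-dependent punishments in their Appendices C and D, and a single cap in their main text. The two formulations coincide in their main parameter region (Section 3.4). Every example of harm below starts from $X=\varnothing$, so it also holds with a single cap. Proposition 1 uses the dependence on $x$.

## 3 Analysis

### 3.1 Best Responses of the Agent and the Court

Fix $z$ and an expected fine $F$. The unbiased type acts if $\ell>(F+1)z$, and the biased type acts if $\ell>(F-1)z$. Each may mix at his cutoff and abstains below it. A *plan* is a fine together with such responses $a^u(\ell)$ and $a^b(\ell)$. Write $\alpha^\omega=\mathbb E a^\omega(\ell)$ for $\omega\in\{u,b\}$. Every plan has $\alpha^u\le\alpha^b$.

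By Bayes' rule, the court is willing to punish exactly when
$$\alpha^u\le\eta\,\alpha^b,\qquad \eta:=\min\Big\{1,\ \frac{\bar\gamma(1-\gamma)}{\gamma(1-\bar\gamma)}\Big\}.\tag{1}$$
If $\alpha^b=0$, failure is off path and beliefs can be chosen to support punishment. Call a plan *credible* if $F=0$ or (1) holds. Every equilibrium induces credible plans, and a credible plan is an equilibrium under the cap $F$.

The parameter $\eta$ measures how *strict* the court is. The baseline of KRS has $\gamma>\bar\gamma$, that is, $\eta<1$. At $\eta=1$ every plan is credible, which is their *commitment* model. Following KRS, I call $F=0$ the *free pass*.

### 3.2 The Designer's Problem

Define
$$v_\eta(z)=\sup_{\text{credible plans}}\mathbb E\big[(\ell-z)\big(\gamma a^u+(1-\gamma)a^b\big)\big],\qquad C(z)=\mathbb E(\ell-z)^+,$$
$$V_F(z)=\gamma\,\mathbb E\big[(\ell-z)\mathbf 1\{\ell\ge(F+1)z\}\big]+(1-\gamma)\,\mathbb E\big[(\ell-z)\mathbf 1\{\ell>(F-1)z\}\big].$$
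The first-best value $C$ is convex. So is the value of the free pass, $V_0=\gamma C+(1-\gamma)(1-z)$. Moreover, $V_0\le v_\eta\le v_1\le C$.

**Lemma 1.** *Welfare is $W(X,Y)=\beta\,\mathbb E_1v_\eta(z(X))$. The function $v_1$ is upper semicontinuous and equals $\max V_F$ over $F\in\{0\}\cup(1,2]$. For each $z$, $v_\eta(z)\uparrow v_1(z)$ as $\eta\uparrow1$.*

Let $Z_p$ be the binary signal that matches the state with probability $p$.

**Lemma 2.** *(a) Verifiable information never hurts if and only if $v_\eta$ is convex.*

*(b) Suppose $v_1$ is not convex. Then there is a prior at which, for every $p>1/2$ close enough to $1/2$,*
$$W(Z_p,Y)<W(\varnothing,Y)\quad\text{and}\quad W(\varnothing,(Y,Z_p))<W(\varnothing,Y).$$
*Both inequalities hold for $\eta=1$ and for all $\eta$ close enough to $1$ (given $p$).*

### 3.3 Signal Shape

Call $Y$ *log-concave* if $\log\ell$ has a log-concave density. This property does not depend on the state in which the density is computed.

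**Proposition 1.** *Let $Y$ be log-concave, and fix $\gamma$.*

*(a) Under commitment, verifiable information never hurts. Moreover, for every prior and every $X$, there is an optimal law under which giving the agent any additional signal $Z$ weakly raises welfare, with the law unchanged. In particular,*
$$W((X,Z),Y)\ \ge\ W(X,(Y,Z))\ \ge\ W(X,Y).$$

*(b) Suppose also that $\mathbb E\ell^{-n}<\infty$ for all $n$. Then there is $\eta_0<1$, depending only on $\gamma$ and $Y$, such that $v_\eta=v_1$ for all $\eta\ge\eta_0$. Before such a court, verifiable information never hurts.*

No restriction is placed on the shape of $X$ or $Z$. The proof rests on the following tangency property.

**Lemma 3.** *Let $Y$ be log-concave. For every $z_0>0$ there are a fine $F$ and an affine function $T$ such that $V_F\ge T$ everywhere and $V_F(z_0)=T(z_0)=v_1(z_0)$.*

The function $V_F$ itself need not be convex, and the lemma uses the optimality of $F$ twice. First, an optimal fine balances the marginal deterred project against the marginal chilled one. Log-concavity controls how this balance shifts when beliefs move. Second, an optimal positive fine must beat the free pass. This limits how steeply the density can rise at the cutoffs.

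A hole in the support has the opposite effect.

**Proposition 2.** *Suppose $\ell_L<\ell_H$ are in the support of $\ell$, no mass lies strictly between them, and $\ell_H>3\ell_L$. Then $v_1$ is not convex, for any $\gamma$. Hence the conclusion of Lemma 2(b) holds.*

This is the mechanism of KRS, freed from binary signals and from atoms. While both cutoffs fit inside the hole, the first best is attainable. Bad public news pushes the cutoffs apart until they no longer fit.

Holes are not needed for harm, however. Let $\nu$ be a nondegenerate probability measure on $\mathbb R$ with all exponential moments. For $s<t$, let $Y_{s,t}$ have a law proportional to $e^{sy}\nu(dy)$ in the bad state and to $e^{ty}\nu(dy)$ in the good state. Call this exponential family *regular* if one of the following holds:

- the support of $\nu$ is not an interval;
- $\nu$ has a density that is positive and continuous on the interior of its support.

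The Gaussian, binomial and Poisson families are regular.

**Proposition 3.** *For a regular family, the following are equivalent.*

1. *$\nu$ has a log-concave density.*
2. *For all $s<t$ and all $\gamma$, there is $\eta_0<1$ such that verifiable information never hurts when $Y=Y_{s,t}$ and $\eta\ge\eta_0$.*
3. *For all $s<t$, all $\gamma$, all priors and all $X$, no additional unverifiable signal lowers welfare under commitment when $Y=Y_{s,t}$.*

*If they fail, the conclusion of Lemma 2(b) holds for some $s<t$ and some $\gamma$.*

So the families that are safe from verifiable information are exactly those that are safe from additional unverifiable information. This is consistent with KRS's positive result. Raising the precision of a binary signal widens its hole, whereas adding an independent signal can shift the hole away from the cutoffs.

### 3.4 Signal Precision

Suppose $\ell$ takes two values $\ell_L<1<\ell_H$, with bad-state probabilities $q_L$ and $q_H$. Put
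$$B(z)=q_H(\ell_H-z),\qquad N(z)=q_L(z-\ell_L),\qquad z^*=\frac{\ell_H-\ell_L}{2},\qquad \mu=\frac{q_H(1-\eta)}{q_L\,\eta}.$$

**Proposition 4.** *For every $\gamma$ and $\eta$, $v_\eta=C$ outside $(\ell_L,\ell_H)$. Inside that interval,*
$$v_\eta=\begin{cases}B-\min\{\gamma(1-\eta)B,\ (1-\gamma)\min(\mu,1)N\},& z\le z^*,\\ B-\min\{\gamma B,\ (1-\gamma)N\},& z>z^*.\end{cases}\tag{2}$$
*Verifiable information can hurt if and only if $\ell_H>3\ell_L$ and*
$$\eta>q_H\quad\text{or}\quad\gamma(1-\eta)q_H(\ell_H+\ell_L)<(1-\gamma)q_L(\ell_H-3\ell_L).\tag{3}$$
*In that case $v_\eta$ jumps down at $z^*$.*

For $Y=Z_{p_y}$ under commitment, the condition is simply $p_y>(3-\sqrt3)/2\approx0.634$.

To recover KRS's Proposition 1, take $X=Z_{p_x}$ in their main region, where $z(1)<\ell_L<z(-1)<\ell_H$ and $\eta<1$. After $x=1$, both types can act and be acquitted whatever the cap, so a single cap suffices. Their critical threshold is the value of $p_x$ at which $z(-1)=z^*$. By (2), welfare drops there exactly when (3) holds.

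Their proof takes the biased type's mixing probability $\mu$ to be below one, which is the first alternative in (3). Some such condition is needed. For example, with $p_y=3/4$, $\bar\gamma=1/2$ and $\gamma=9/10$, condition (3) fails and verifiable information never hurts.

Now let each signal equal $\theta$ plus Gaussian noise. Write $W(\tau_x,\tau_y)$ for welfare at noise precisions $\tau_x$ and $\tau_y$. With $\Phi$ the standard normal distribution function, define
$$\hat\eta(\tau)=\frac{\Phi\big(d-\frac{\log3}{2d}\big)}{\Phi\big(d+\frac{\log3}{2d}\big)},\qquad d=2\sqrt\tau .$$

**Corollary 1.** *For every prior and every $\Delta>0$,*
$$W(\tau_x+\Delta,\tau_y)\ \ge\ W(\tau_x,\tau_y+\Delta)\ \ge\ W(\tau_x,\tau_y)$$
*under commitment. The same holds if $\gamma\ge1/2$ and $\eta\ge\max\{\hat\eta(\tau_y),\hat\eta(\tau_y+\Delta)\}$.*

For instance, $\hat\eta(1/4)\approx0.72$, while the court in KRS's figures has $\eta=9/11$.

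## 4 Extensions

### 4.1 The Size of the Loss

**Proposition 5.** *Suppose that $\eta=1$ or that $Y$ is binary. If $X'$ is Blackwell more informative than $X$, then*
$$W(X',Y)\ge(1-\gamma)\,W(X,Y).$$
*For every $\gamma$ and $\eta$, the factor $1-\gamma$ cannot be improved. This remains true with $Y$ binary, $X=\varnothing$, and the two conditional laws of $X'$ arbitrarily close in total variation.*

When most agents are unbiased, an almost worthless piece of evidence can thus destroy most of the surplus.

### 4.2 A Lenient Court

The restrictions on the court in Proposition 1, Corollary 1 and Proposition 5 cannot be dropped.

**Proposition 6.** *Let $Y$ be Gaussian with precision $\tau$, and fix $\gamma$. For every sufficiently small $\eta>0$:*

*(a) for some prior and some binary $X$, $W(\varnothing,Y)>0>W(X,Y)$;*

*(b) for some prior and some less precise Gaussian signal $Y'$, $W(\varnothing,Y')>0>W(\varnothing,Y)$.*

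The channel here is credibility. Information can make the two types behave so similarly that the court refuses to punish at all.

## 5 Applications

Return to the hospital. Suppose the surgeon's judgment is a graded assessment with Gaussian error. If penalties are enforced as announced and can depend on the scan, a better scanner never lowers welfare. Suppose instead that her judgment is a yes-or-no finding that is right more than about 63 percent of the time in each state. Then, under the same enforcement, a better scanner lowers welfare for some priors and some scanners.

The same distinction applies to a loan officer who supplements a credit score with an interview. Before upgrading the score, a bank should ask how finely graded the officer's own information is, and whether its sanctions are credible.

## 6 Conclusion

When fines are enforced, log-concave private information makes every additional independent signal safe. Among regular exponential families, nothing weaker does so at all parameter values.

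The necessity result concerns families, and its proof uses a small share of unbiased agents when the support has no hole. An individual signal can be safe from verifiable information without being log-concave, as Proposition 4 shows. I have not determined the exact level of strictness at which harm begins for Gaussian signals. Nor have I settled whether Proposition 1 survives a single cap or more than two types.

## Appendix A: Proofs

I use the following standard facts (Prékopa, 1973; Bagnoli and Bergstrom, 2005). A log-concave density is bounded, and can be taken to be positive and continuous on an open interval and zero elsewhere. Its distribution function and its survival function are log-concave. Throughout, $S(t)=\Pr(\ell>t)$.

### A.1 Proof of Lemma 1

At $(x,y)$, the good and bad states have masses proportional to $\ell$ and $z(x)$. The common factor is $\beta$ times the good-state law of $X$ times the bad-state law of $Y$. This gives the formula for $W$, by pointwise optimization over $x$. Nearly optimal plans can be selected measurably, because the credible tuples $(z,F,\alpha^u,\alpha^b)$ form a closed set on which the payoff is continuous.

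Under commitment, any plan with $F>2$ is dominated by $V_2$. For $F\le2$, the tie-breaking in $V_F$ is the designer's preferred one. For $F\le1$ the biased type always acts, so $V_F\le V_0$. The integrands in $V_F(z)$ are upper semicontinuous in $(F,z)\in[0,2]\times(0,\infty)$ and bounded above by $\ell$. By Fatou's lemma, $V_F(z)$ is upper semicontinuous. The maximum is therefore attained and is upper semicontinuous in $z$.

For the limit, take an optimal commitment plan. It is credible for $\eta$ near $1$ unless $F>0$ and $\alpha^u=\alpha^b>0$. In that case, both types act exactly on $\{\ell\ge m\}$, where $m$ is the least support point with $m\ge(F+1)z$. Raise the unbiased cutoff to a point of $[m,m+z)$, mixing there if necessary, so that $\alpha^u$ falls by a small $\varepsilon>0$. The biased cutoff rises but stays below $m$, so that type's behavior is unchanged. The new plan loses $O(\varepsilon)$ and is credible for $\eta$ near $1$. ∎

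### A.2 Proof of Lemma 2

(a) If $X$ is a garbling of $X'$, then $\mathbb E_1[z(X')\mid X]=z(X)$. Convexity therefore suffices, by Jensen's inequality. Conversely, let $z=rz_1+(1-r)z_2$ with $r\in(0,1)$. At prior odds $z$, this split is induced by the binary signal with good-state probabilities $(r,1-r)$ and bad-state probabilities $(rz_1/z,(1-r)z_2/z)$. Any violation of convexity thus gives harm.

(b) On some compact interval, $v_1$ minus its chord has a positive maximum. Let $z_0$ be the least maximizer. It exists by upper semicontinuity and is interior. Take prior odds $z_0$. For $p$ near $1/2$, the signal $Z_p$ splits $z_0$ into two points of the interval, one of them below $z_0$. Hence $W(Z_p,Y)<W(\varnothing,Y)$ under commitment.

Under commitment, also $W(\varnothing,(Y,Z_p))\le W(Z_p,Y)$, since the designer may ignore $Z_p$. Lowering $\eta$ weakly lowers both of these values, while $W(\varnothing,Y)$ converges to its commitment value as $\eta\uparrow1$. ∎

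### A.3 Proof of Lemma 3

Choose $F=0$ if it is optimal at $z_0$. Failing that, choose $F=2$ if it is optimal. Otherwise choose the least optimal fine. This rule is measurable in $z_0$.

If $F=0$, take a supporting line of the convex function $V_0$. Assume from now on that $F\in(1,2]$, and put $b=F-1$ and $u=F+1$. Let $f$ be the density of $o=\ell/z_0$. The inequality $V_F(z_0)>V_0(z_0)$ reads
$$(1-\gamma)\int_0^b(1-o)f(o)\,do\ >\ \gamma\int_1^u(o-1)f(o)\,do.\tag{4}$$

Suppose first that $\Pr(o>u)=0$. Then $V_F(z_0)\le(1-\gamma)C(z_0)\le V_2(z_0)$, so $F=2$. Now $V_2\ge(1-\gamma)C$ everywhere, with equality at $z_0$. A supporting line of $(1-\gamma)C$ does the job.

Suppose instead that $\Pr(o>u)>0$. By (4), $\Pr(o<b)>0$, so both $b$ and $u$ are interior to the support. Since $F$ maximizes $V_F(z_0)$ over $[0,\infty)$, the first-order condition gives
$$A:=\gamma(u-1)f(u)=(1-\gamma)(1-b)f(b)>0.\tag{5}$$
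In particular, $b<1$. Let $h$ be the density of $\log o$, and define
$$\varphi_b(s)=\frac{h(\log b+s)}{h(\log b)},\qquad \varphi_u(s)=\frac{h(\log u+s)}{h(\log u)},$$
$$k_b=\frac b{1-b},\qquad k_u=\frac u{u-1},\qquad \lambda=\frac{k_b+k_u}2 .$$
Log-concavity of $h$ gives
$$\varphi_u\ge\varphi_b\ \text{ on }(-\infty,0],\qquad \varphi_u\le\varphi_b\ \text{ on }[0,\infty).\tag{6}$$
For $j\in\{b,u\}$, let $\Pi_j(s)=\int_{-\infty}^s\varphi_j$ and $I_j=\Pi_j(0)$. Each $\Pi_j$ is log-concave, so $\varphi_j/\Pi_j$ is nonincreasing where it is defined. Since $\varphi_j(0)=1$,
$$\varphi_b(s)\ge\Pi_b(s)/I_b\ \ (s\le0),\qquad \varphi_u(s)\le\Pi_u(s)/I_u\ \ (s\ge0).\tag{7}$$

**Step 1: $\lambda I_u\ge\lambda I_b\ge1$.** The first inequality follows from (6). For the second, divide (4) by $A$, change variables and use (6):
$$k_b\int_{-\infty}^0(1-be^s)\varphi_b\ \ge\ k_u\int_{-\infty}^0(ue^s-1)^+\varphi_u\ \ge\ k_u\int_{-\infty}^0(ue^s-1)\varphi_b .$$
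Put $J=\int_{-\infty}^0e^s\varphi_b>0$. We have $bk_b+uk_u=(k_b-b)+(k_u+u)=2\lambda+2$. The display therefore says that $\lambda(I_b-J)\ge J$. By Fubini's theorem and (7),
$$I_b-J=\int_{-\infty}^0e^s\,\Pi_b(s)\,ds\le I_bJ .$$
Hence $\lambda I_b\ge1$.

**Step 2: the tangent.** Let
$$\Psi(t)=\frac{V_F(z_0t)}{z_0}=\gamma\int_{ut}^\infty(o-t)f(o)\,do+(1-\gamma)\int_{bt}^\infty(o-t)f(o)\,do .$$
This function is locally absolutely continuous. At $t=1$, and at all but finitely many other points,
$$-\Psi'(t)=\gamma\Pr(o>ut)+(1-\gamma)\Pr(o>bt)+\gamma u(u-1)tf(ut)-(1-\gamma)b(1-b)tf(bt).$$
Using (5) and $u-b=2$, we obtain
$$\Gamma(s):=\frac{\Psi'(1)-\Psi'(e^s)}{A}=u\varphi_u(s)-b\varphi_b(s)-2-\int_0^s(k_u\varphi_u+k_b\varphi_b).$$

For $s<0$, replace $\varphi_u$ by the smaller function $\varphi_b$. Then apply (7) and Step 1:
$$\Gamma(s)\ge2\Big[\varphi_b(s)-1+\lambda\int_s^0\varphi_b\Big]\ge2\Big(\lambda-\frac1{I_b}\Big)\int_s^0\varphi_b\ge0 .$$
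For $s>0$, replace $\varphi_b$ by the smaller function $\varphi_u$:
$$\Gamma(s)\le2\Big[\varphi_u(s)-1-\lambda\int_0^s\varphi_u\Big]\le2\Big(\frac1{I_u}-\lambda\Big)\int_0^s\varphi_u\le0 .$$
Thus $\Psi'\le\Psi'(1)$ to the left of $1$, and $\Psi'\ge\Psi'(1)$ to its right. So $\Psi$ lies above its tangent at $1$. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

**Part (a).** By Lemma 3, $v_1$ has a supporting line at every point, so it is convex. Lemma 2(a) gives the first claim.

For the second, let $F(x)$ and $T_x$ be given by Lemma 3 at $z(x)$. Once the agent also sees $Z$, his odds are $\ell/z(X,Z)$. Welfare under the unchanged law is
$$\beta\,\mathbb E_1V_{F(X)}(z(X,Z))\ \ge\ \beta\,\mathbb E_1T_X(z(X,Z))=\beta\,\mathbb E_1T_X(z(X))=W(X,Y).$$
Finally, making $Z$ verifiable only enlarges the designer's set of laws.

**Part (b).** I first find $\underline z>0$ such that $S(2\underline z)<S(\underline z)$ and the free pass is optimal at every $z\le\underline z$. If the least support point of $\ell$ is positive, take $\underline z$ equal to it.

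Otherwise, let $H=1-S$. By log-concavity, $H(2z)/H(3z/2)$ is nonincreasing in $z$. It tends to infinity as $z\downarrow0$. If it did not, iteration would give $H(t)\ge ct^k$ near zero for some $c,k>0$. That contradicts the bound $H(t)\le t^n\mathbb E\ell^{-n}$, which holds for every $n$.

If the free pass is not optimal at $z$, then (4) implies
$$(1-\gamma)H(z)>\tfrac\gamma2\,[H(2z)-H(3z/2)].$$
This fails for all small $z$, so any small enough $\underline z$ will do.

Set $\eta_0=S(2\underline z)/S(\underline z)<1$. By log-concavity, $S(2z)\le\eta_0S(z)$ for all $z\ge\underline z$. For such $z$, every fine in $(1,2]$ satisfies
$$\alpha^u\le S(2z)\le\eta_0S(z)\le\eta_0\alpha^b .$$
An optimal commitment plan is therefore credible at every $z$ when $\eta\ge\eta_0$. ∎

**Corollary 1.** In the bad state, $\log\ell$ is normal with mean $-d^2/2$ and variance $d^2$. Raising a precision by $\Delta$ is equivalent to adding an independent Gaussian signal. The commitment case thus follows from part (a).

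It remains to show that $v_\eta=v_1$ when $\gamma\ge1/2$ and $\eta\ge\hat\eta(\tau)$. Consider the fine chosen in Lemma 3 at $z$, and suppose it is positive. The support is all of $(0,\infty)$, so (5) holds and gives $f(u)<f(b)$. The density of $\ell$ at $e^s$ is proportional to $\exp\{-(s+3d^2/2)^2/(2d^2)\}$. Hence the midpoint $m$ of $\log(bz)$ and $\log(uz)$ exceeds $-3d^2/2$. Half the distance between these two points is some $k\ge\frac12\log3$. The ratio $\alpha^u/\alpha^b=S(e^{m+k})/S(e^{m-k})$ decreases in both $m$ and $k$. It is therefore at most its value at $m=-3d^2/2$ and $k=\frac12\log3$, which is $\hat\eta(\tau)$. ∎

### A.5 Proof of Proposition 2

Let $z^*=(\ell_H-\ell_L)/2$, which exceeds $\ell_L$. The function $C$ is affine on $[\ell_L,\ell_H]$. For $z\in[\ell_L,z^*]$, the fine $F=1+\ell_L/z$ attains $C(z)$.

For $z\in(z^*,\ell_H)$, the two cutoffs are more than $\ell_H-\ell_L$ apart. Every fine then either lets the biased type act near $\ell_L$ or stops the unbiased type near $\ell_H$. Both points are in the support and the maximum over fines is attained, so $v_1(z)<C(z)$.

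A convex function that equals an affine function on an interval cannot fall below it elsewhere. Hence $v_1$ is not convex. ∎

### A.6 Proof of Proposition 3

Write $M(t)=\int e^{ty}\nu(dy)$. Under statement 1, $\log\ell$ is an affine function of $Y_{s,t}$, whose density is log-concave. Also, $\mathbb E\ell^{-n}$ is a multiple of $M(s-n(t-s))$ and so is finite. Proposition 1 gives statements 2 and 3.

Suppose statement 1 fails. By Lemma 2(b), it is enough to find $s$, $t$ and $\gamma$ for which $v_1$ is not convex. If the support of $\nu$ has a hole, take $t-s$ large and apply Proposition 2. Otherwise, $\nu$ has a density $g$ that is positive and continuous on an open interval $U$, and $\log g$ is not concave there.

**Step 1: two points.** By continuity, midpoint concavity fails. So $g(y+k)^2<g(y)g(y+2k)$ for some $k>0$ with $y,y+2k\in U$. Rescaling $y$ only relabels the family, so assume $k=\log3$.

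Put $\rho(\cdot)=g(\cdot)/g(\cdot+\log3)$. Then $\rho(y)>\rho(y+\log3)$. Comparing both values with the value at the midpoint gives $y_1$ and $y_2=y_1+\frac12\log3$ such that
$$\rho(y_1)>\rho(y_2),\qquad [y_i,\,y_i+\log3]\subset U\quad(i=1,2).$$

Take $s=n$ and $t=n+1$, and set $z_i=e^{y_i}M(n)/M(n+1)$. For $b\in(0,1]$, define
$$G_i(b)=\int_{-\infty}^{\log b}(1-e^\xi)e^{n\xi}g(y_i+\xi)\,d\xi,\qquad L_i(b)=\int_0^{\log(b+2)}(e^\xi-1)e^{n\xi}g(y_i+\xi)\,d\xi .$$
Let $D(z)=v_1(z)-(1-z)$. Lemma 1, with $b=F-1$, gives
$$\frac{D(z_i)}{z_i}=\frac{e^{ny_i}}{M(n)}\Big[\gamma G_i(1)+\sup_{b\in(0,1]}\big((1-\gamma)G_i(b)-\gamma L_i(b)\big)^+\Big].\tag{8}$$
We have $0\le D(z)\le\mathbb E(z-\ell)^+\le z$. If $v_1$ were convex, $D(z)/z$ would therefore be nondecreasing. I show that this fails for large $n$.

**Step 2: asymptotics.** The function $g$ is uniformly continuous and positive on $[y_i,y_i+\log3]$. Hence, uniformly in $b\in(0,1]$,
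$$L_i(b)=(1+o(1))\,\frac{(b+1)(b+2)^n}{n}\,g(y_i+\log(b+2)).$$
Fix $b_0<1$ with $y_i+\log b_0\in U$ for both $i$. Uniformly in $b\in[b_0,1]$,
$$G_i(b)=(1+o(1))\,\frac{b^n\,(1+n(1-b))}{n(n+1)}\,g(y_i+\log b).$$
To see this, note that the fraction is the integral of $(1-e^\xi)e^{n\xi}$ over $\xi\le\log b$. The range $\xi<\log b-\varepsilon$ contributes at most $b^ne^{-n\varepsilon}$, both to that integral and to $G_i(b)$.

Put $R_i(b)=2n3^nG_i(b)/L_i(b)$. For $b\le b_0$, the bound $G_i(b)\le b^n$ gives
$$R_i(b)=O\big(n^2(3b_0/(b_0+2))^n\big)\to0 .$$
For $b\ge b_0$, write $w=n(1-b)$. Then
$$R_i(b)=(1+o(1))\cdot\frac{2\,g(y_i+\log b)}{(b+1)\,g(y_i+\log(b+2))}\cdot(1+w)\Big(\frac{3b}{b+2}\Big)^n .$$
The middle factor is bounded, and it tends to $\rho(y_i)$ uniformly on bounded sets of $w$. The last factor is at most $(1+w)e^{-2w/3}$, and it tends to this expression uniformly on bounded sets of $w$. That expression vanishes at infinity and attains its maximum $c_0=\frac32e^{-1/3}$ at $w=1/2$. Consequently,
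$$\sup_bR_2(b)\to c_0\rho(y_2),\qquad R_1\big(1-\tfrac1{2n}\big)\to c_0\rho(y_1).$$

**Step 3: the share of unbiased agents.** Choose $K$ strictly between these two limits, and set $\gamma/(1-\gamma)=K/(2n3^n)$. Then
$$(1-\gamma)G_i-\gamma L_i=(1-\gamma)G_i\,(1-K/R_i).$$
For large $n$, the bracket in (8) is at least $c/n^2$ at $i=1$, for some constant $c>0$. At $i=2$ the supremum is zero, so the bracket is at most $\gamma\le K3^{-n}$. Since $e^{n(y_2-y_1)}=3^{n/2}$, it follows that $D(z_1)/z_1>D(z_2)/z_2$ for large $n$, although $z_1<z_2$. ∎

### A.7 Proof of Proposition 4

For $z\le\ell_L$, the free pass attains $C$. For $z\ge\ell_H$, a prohibitive fine does. Let $z\in(\ell_L,\ell_H)$. The unbiased type never acts on $\ell_L$. Write $a=a^u(\ell_H)$ and $c=a^b(\ell_L)$.

The free pass yields $B-(1-\gamma)N$. Plans with $a=0$ yield at most $(1-\gamma)B$. That value is credibly attained by placing the biased cutoff at $\ell_H$. If $a>0$, the biased type acts on $\ell_H$, and the payoff is
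$$(\gamma a+1-\gamma)B-(1-\gamma)cN .$$

If $z>z^*$, then $a>0$ forces $c=1$, which is no better than the free pass. This gives the second line of (2).

If $z\le z^*$, credibility of a positive fine requires $aq_H\le\eta(q_H+cq_L)$. The payoff is linear in $(a,c)$. Its maximum under this constraint is at $(\eta,0)$, or on the boundary at $c=\min(\mu,1)$. The plan $(\eta,0)$ is implemented by placing the unbiased cutoff at $\ell_H$. If $\mu\le1$, the plan $(1,\mu)$ is implemented by placing the biased cutoff at $\ell_L$. If $\mu>1$, the second candidate is dominated by the free pass. This gives the first line of (2).

Let $\underline v=\max\{(1-\gamma)C,V_0\}$. This function is convex. It equals $v_\eta$ outside $(\ell_L,z^*]$, so $v_\eta$ is convex if $\ell_H\le3\ell_L$.

Suppose $\ell_H>3\ell_L$. By (2), $v_\eta$ jumps down at $z^*$ exactly when $\mu<1$ or $\gamma(1-\eta)B(z^*)<(1-\gamma)N(z^*)$. This is condition (3), and a jump rules out convexity. If (3) fails, then $\mu\ge1$ and $\gamma(1-\eta)B\ge(1-\gamma)N$ on all of $(\ell_L,z^*]$, because $B$ decreases and $N$ increases. There $v_\eta=V_0=\underline v$, so $v_\eta$ is convex. Lemma 2(a) completes the proof. ∎

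### A.8 Proof of Proposition 5

We have $(1-\gamma)C\le v_\eta\le C$. The lower bound comes from $F=2$ under commitment, and from Proposition 4 when $Y$ is binary. Since $C$ is convex,
$$W(X',Y)\ge(1-\gamma)\beta\,\mathbb E_1C(z(X'))\ge(1-\gamma)\beta\,\mathbb E_1C(z(X))\ge(1-\gamma)W(X,Y).$$

For sharpness, fix $\varepsilon\in(0,\eta)$ and take $\ell_H=(3+2\varepsilon)\ell_L$, with $\ell_L$ determined by $\mathbb E\ell=1$. Then
$$B(z^*)=(2+\varepsilon)q_H\ell_L,\qquad N(z^*)=\varepsilon q_L\ell_L .$$
Thus $\mu N(z^*)\le(\varepsilon/\eta)B(z^*)$, and (2) gives $v_\eta(z^*)\ge(1-\varepsilon/\eta)B(z^*)$. Choose $q_H$ so small that $(1-\gamma)N(z^*)>\gamma B(z^*)$. Then $v_\eta(z)\to(1-\gamma)B(z^*)$ as $z\downarrow z^*$.

Take prior odds $z^*$. Let $X'$ move them to $z^*/2$ with good-state probability $\delta$, and to $z^*(1-\delta/2)/(1-\delta)$ otherwise. Its two conditional laws are at total variation distance $\delta/2$. As $\delta\to0$, the ratio $W(X',Y)/W(\varnothing,Y)$ tends to a limit of at most $(1-\gamma)/(1-\varepsilon/\eta)$. Now let $\varepsilon\to0$. ∎

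### A.9 Proof of Proposition 6

The hazard rate of the lognormal variable $\ell$ is bounded, say by $\kappa$. Every plan at $z$ therefore has $\alpha^u\ge e^{-2\kappa z}\alpha^b>0$. Put $z_1=1/(1-\gamma)$ and take $\eta<e^{-2\kappa z_1}$. At $z_1$ only the free pass is credible, so
$$v_\eta(z_1)=V_0(z_1)=\gamma\,(C(z_1)-1)<0 .$$
On the other hand, whenever $S(3z)\le\eta S(z)$, the fine $F=2$ is credible and $v_\eta(z)>0$.

(a) As $z\to\infty$, both $S(3z)/S(z)$ and $C(z)$ tend to zero. Take large prior odds $z$, so that $v_\eta(z)>0$. Split them into $z_1$ and $2z-z_1$ with equal good-state probabilities. Welfare is then at most $\frac\beta2[v_\eta(z_1)+C(2z-z_1)]$, which is negative for large $z$.

(b) Take prior odds $z_1>1$. As the precision of $Y'$ tends to zero, its ratio $S(3z_1)/S(z_1)$ tends to zero. Hence $W(\varnothing,Y')>0$ for a sufficiently noisy $Y'$, while $W(\varnothing,Y)=\beta v_\eta(z_1)<0$. ∎
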